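# Strictly Convex Lagrangians without Local Minimizers

Claude

*Autonomous unpublished manuscript*

## 1. - Introduction

The subject of this article is the problem

$$(P)\qquad \text{minimize}\ \Big\{\Lambda(x):=\int_a^b L(t,x(t),\dot x(t))\,dt:\ x(a)=x_a,\ x(b)=x_b\Big\}$$

over absolutely continuous functions $x$ (*arcs*), when $L$ grows only linearly in the velocity. It has long been known that such a problem can lack a solution for particular endpoints [1, §14.3], [5]. What survives is *existence in the small*. Clarke and Vinter [3] proved that if $L$ is locally Lipschitz and strictly convex in the velocity, then $(P)$ has a local solution whenever the endpoints are close together and the chord joining them has controlled slope. Clarke and Loewen [2, §6] weakened strict convexity to strict convexity at infinity, as part of a theory which also gives existence on long intervals.

The Lipschitz hypothesis enters these results through the use of necessary conditions. Tonelli's existence theorem for coercive problems needs no such hypothesis, so one may hope to replace it by continuity, or at least by Hölder continuity. We show that no weaker modulus of continuity will do, and that existence can fail for all intervals and all endpoints at once.

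Our Lagrangians have the form

$$L(t,x,v)=\ell(v)+g(t,x),\qquad t,x,v\in\mathbb R. \tag{1.1}$$

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ which vanishes exactly at $0$. We say that $g$ *has modulus* $\omega$ if $|g(t,x)-g(t',x')|\le\omega(|t-t'|+|x-x'|)$. An arc $x$ on a nondegenerate interval is a *local minimizer* if $\Lambda(x)\le\Lambda(y)$ for all arcs $y$ with the same endpoints and with $\|\dot y-\dot x\|_1$ sufficiently small. This includes the solutions produced in [2] and [3].

**THEOREM A.** *Let $\omega$ be a modulus such that $\omega(r)/r\to\infty$ as $r\to0$. There exist a strictly convex $C^1$ function $\ell$ with $|v|\le\ell(v)\le\sqrt{1+v^2}$, and a function $g:\mathbb R^2\to[0,1]$ with modulus $\omega$, such that the Lagrangian (1.1) has no local minimizer on any interval.*

The function $\ell$ in Theorem A depends on $\omega$. If $\ell$ is fixed to be the arclength integrand, the same total failure occurs at a different threshold.

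**THEOREM B.** *Let $\ell(v)=\sqrt{1+v^2}$ and let $\omega$ be a modulus. If*

$$\int_0^1\sqrt{\omega(r)}\,\frac{dr}{r}<\infty, \tag{1.2}$$

*then existence in the small holds for every bounded $g$ with modulus $\omega$. If (1.2) fails, there is a function $g:\mathbb R^2\to[0,1]$ with modulus $\omega$ such that (1.1) has no local minimizer on any interval.*

The closest earlier examples are those of Gratwick and Preiss [7] and Gratwick [6]. They have the form $v^2+g(t,x)$ with $g$ continuous. Each exhibits a minimizer which is nondifferentiable on a dense set and, in [6], nowhere locally Lipschitz. Those problems are coercive, so every boundary-value problem has a solution and only regularity is lost. We know of no earlier continuous, strictly convex Lagrangian which has no local minimizer at all, even with no modulus prescribed.

On the positive side, Sychev [11] showed that Hölder continuity can replace the Lipschitz condition in the regularity theory of elliptic integrands; see also [8], [10]. Condition (1.2) is familiar from the theory of almost minimizing curves [4]. The first half of Theorem B uses the standard iteration from that circle of ideas and is included to locate the threshold. Theorem A and the second half of Theorem B are the contributions of this article.

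Both are proved by Baire category. Section 2 collects the preliminaries and §3 states the results in generic form. Theorem A is proved in two stages: §4 excludes Lipschitz minimizers, and §5 excludes the remaining ones. Theorem B is proved in §6.

## 2. - Technical background

All intervals are compact and nondegenerate. We write $\langle v\rangle=\sqrt{1+v^2}$, and measure distance in the plane by $|t-t'|+|x-x'|$. The *mean slope* of an arc on an interval is the slope of its chord there. A property is *generic* if it holds outside a countable union of nowhere dense sets.

### 2.1 *Potentials*

A modulus is *non-Lipschitz* if $\omega(r)/r\to\infty$ as $r\to 0$, and *Dini* if $\int_0^1\omega(r)\,dr/r<\infty$. Let $[g]_\omega$ be the infimum of the $c>0$ for which $g$ has modulus $c\omega$, and put $\|g\|_\omega=\sup|g|+[g]_\omega$. We denote by $X_\omega$ the closure of the bounded Lipschitz functions on $\mathbb R^2$ in this norm. It is a Banach space.

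**LEMMA 2.1.** (a) *If $|\gamma|\le A$ and $\gamma$ has Lipschitz constant $A/\rho$, then $[\gamma]_\omega\le2A/\omega(\rho)$.*

(b) *If $\omega$ is non-Lipschitz, a sequence which tends to $0$ uniformly and has bounded Lipschitz constants tends to $0$ in $X_\omega$. In particular, bounded Lipschitz functions of class $C^1$ are dense in $X_\omega$.*

PROOF. At distance $r$, the values of $\gamma$ differ by at most $2A\min(1,r/\rho)\le2A\,\omega(r)/\omega(\rho)$. This gives (a). For (b), apply (a) with $A/\rho$ fixed and $\rho\to0$. Density follows by mollification. ∎

### 2.2 *Convex integrands*

Let $\mathcal C$ be the set of convex functions $\ell$ with $|v|\le\ell(v)\le\langle v\rangle$. It is complete under the uniform distance. For $\ell\in\mathcal C$ and $V\ge1$ we put

$$e_\ell(V)=\max\{\ell(V),\ell(-V)\}-V,\qquad\text{so that}\quad 0\le e_\ell(V)\le\frac1{2V}. \tag{2.1}$$

A convex function is *polygonal* if it is piecewise affine, with finitely many corners in each bounded interval. The second assertion below is a version of a classical observation of Klee [9].

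**LEMMA 2.2.** *The polygonal functions equal to $|v|$ for large $|v|$ are dense in $\mathcal C$. A generic $\ell\in\mathcal C$ is strictly convex and $C^1$.*

PROOF. Given $\ell$ and $\varepsilon>0$, take supporting lines $T_i$ of $\ell$ at the points of a fine finite net of $[-1/\varepsilon,1/\varepsilon]$. Let $\ell_0=\max\{|v|,\max_iT_i-\varepsilon\}$. Then $\ell-2\varepsilon\le\ell_0\le\ell$, and $\ell_0=|v|$ for $|v|\ge1/\varepsilon$. Also $\ell_0<\langle v\rangle$ everywhere, so mollifying $\ell_0$ with a narrow even kernel gives a smooth member of $\mathcal C$. Thus smooth functions are dense as well. So are strictly convex ones, as we see by taking convex combinations with $\langle v\rangle$.

The functions which are affine on a given rational interval form a closed set. So do those for which $\partial\ell(v)$ has diameter at least $1/k$ at some $v\in[-k,k]$. By the density just proved, these countably many sets are nowhere dense. ∎

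### 2.3 *Minimizers*

In this subsection $\ell$ is finite and convex, and $g$ is bounded and continuous. A *minimizer* for $(\ell,g)$ is an arc which solves $(P)$ for its own endpoints. An *$s$-minimizer* is an arc with $\|\dot x\|_\infty<s$ which minimizes $\Lambda$ among arcs $y$ with the same endpoints and $\|\dot y\|_\infty<s$. Both properties pass to subintervals.

**LEMMA 2.3.** *If $\ell\in\mathcal C$, a local minimizer is a minimizer on every sufficiently short subinterval.*

PROOF. Suppose $y$ improves on $x$ over $J$ and has the same endpoints there. Then $\int_J|\dot y|\le\int_J|\dot x|+(1+2\sup|g|)|J|$. Hence $\int_J|\dot y-\dot x|$ is small when $J$ is short, which contradicts local minimality. ∎

**LEMMA 2.4.** *Let $\ell_k\to\ell$ locally uniformly and $g_k\to g$ uniformly. Let the arcs $x_k$ converge uniformly on $I$ to an arc $x$ with $\|\dot x\|_\infty<s$. If each $x_k$ is a minimizer or an $s$-minimizer for $(\ell_k,g_k)$, then $x$ is an $s$-minimizer for $(\ell,g)$.*

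PROOF. Apply Jensen's inequality on each interval of a partition, let $k\to\infty$, and then refine the partition. This gives $\liminf\int\ell_k(\dot x_k)\ge\int\ell(\dot x)$. The potential terms converge. If $y$ competes with $x$ and $\|\dot y\|_\infty<s$, then affine corrections tending to zero turn $y$ into competitors for $x_k$, and their costs converge to $\Lambda(y)$. ∎

We also need the Euler equation, in the following elementary form.

**LEMMA 2.5.** *Let $g$ be Lipschitz, and let $x$ be an $s$-minimizer such that $g_x(t,x(t))$ exists for almost every $t$. Then there is a Lipschitz function $p$ with $p\in\partial\ell(\dot x)$ and $\dot p=g_x(t,x)$ almost everywhere.*

PROOF. Let $P$ be a primitive of $g_x(t,x(t))$, and let $\phi$ be Lipschitz and zero at the endpoints. Compare $x$ with $x+\varepsilon\phi$, use convexity, and let $\varepsilon\downarrow0$. We obtain $\int[\ell(\dot x+\dot\phi)-\ell(\dot x)-P\dot\phi]\ge0$. Consequently the convex function

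$$c\mapsto\inf\Big\{\int[\ell(w)-Pw]:\ w\in L^\infty,\ \int w=c\Big\}$$

is finite at $c=\int\dot x$, where the infimum is attained by $\dot x$. It is nowhere $+\infty$, so it is finite everywhere and has a subgradient $\pi$ at that point. Thus $\dot x$ minimizes $\int[\ell(w)-(P+\pi)w]$ over $L^\infty$, and we may take $p=P+\pi$. ∎

## 3. - The main results

### 3.1 *Statement*

**THEOREM 3.1.** *Let $\omega$ be a non-Lipschitz Dini modulus. For a generic pair $(\ell,g)\in\mathcal C\times X_\omega$:*

(a) *$\ell$ is strictly convex and $C^1$;*

(b) *there is no $s$-minimizer on any interval, for any $s>0$;*

(c) *there is no local minimizer on any interval.*

**THEOREM 3.2.** *Let $\ell(v)=\langle v\rangle$.*

(a) *Suppose $\omega$ satisfies (1.2) and $\|g\|_\omega<\infty$. For every $M>0$ there is $\delta>0$ such that, if $0<b-a<\delta$ and $|x_b-x_a|\le M(b-a)$, then $(P)$ has a solution, and every solution satisfies $\|\dot x\|_\infty\le M+1$.*

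(b) *Suppose $\omega$ is Dini and violates (1.2). For a generic $g\in X_\omega$ there is no local minimizer on any interval.*

We first deduce Theorems A and B. By Baire's theorem, a generic $g$ can be chosen within distance $1/2$ of the constant $1/2$. It then has modulus $\omega$ and values in $[0,1]$. It remains to remove the Dini assumption, which we do by decreasing $\omega$.

For Theorem A, use $\min\{\omega(r),\sqrt r\}$. For Theorem B, use $\min\{\omega,\omega_0\}$, where $\omega_0(r)=(\log r)^{-2}$ for $0<r\le e^{-3}$ and $\omega_0=1/9$ thereafter. This modulus is Dini, and it still violates (1.2). Indeed, $a_k=\sqrt{\omega(e^{-k})}$ is nonincreasing with $\sum a_k=\infty$, so Cauchy's condensation test gives $\sum\min(a_k,1/k)=\infty$.

### 3.2 *Examples*

EXAMPLE 1. Take $\omega(r)=r\log\log(1/r)$ near $0$. Theorem A gives a strictly convex Lagrangian without local minimizers whose potential is Hölder continuous of every order less than $1$. Adding $\sum_{i=2}^n\langle v_i\rangle$ to $L(t,x_1,v_1)$ gives such a Lagrangian in any dimension $n$.

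EXAMPLE 2. Theorem 3.1 also delimits the results of [2] on long intervals. The extremal growth condition of [2, Defs. 2.9, 2.10] concerns a number $\Delta_R(r,s)$, defined as the infimum of the durations of certain Lipschitz arcs. These arcs minimize $\Lambda$ under the constraints $|y|<R$ and $|\dot y|\le s$, and at interior times the essential values of their derivatives lie in $(-s,s)$. On a short interior interval such an arc is an $s$-minimizer. By Theorem 3.1(b) there are none, so $\Delta_R\equiv+\infty$ and the extremal growth condition holds vacuously.

With $g\ge0$, our Lagrangian therefore meets every hypothesis of Theorems 3.2 (for large $R$), 6.2 and 6.3 and Corollary 7.2 of [2], except that it has modulus $\omega$ in $(t,x)$ instead of being Lipschitz. The existence assertion of each of these results fails for it.

EXAMPLE 3. Let $\ell=\langle v\rangle$ and $\omega(r)=|\log r|^{-\alpha}$ near $0$. Existence in the small holds for all bounded $g$ with modulus $\omega$ when $\alpha>2$. When $0<\alpha\le2$, some such $g$ admits no local minimizer.

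## 4. - Nonexistence in the Lipschitz problem

We begin with a polygonal $\ell$. Small travelling waves added to the potential will push the velocity of every minimizer past the corners of $\ell$, one corner at a time.

**PROPOSITION 4.1.** *Let $\omega$ be non-Lipschitz and $\ell$ polygonal. Fix an interval $I$ and numbers $N>0$ and $0<M<s$. The set of $g\in X_\omega$ which admit an $s$-minimizer on $I$ with $|x|\le N$ and $|\dot x|\le M$ is closed and nowhere dense.*

PROOF. For $q\le M$, let $F(q)$ be the set of $g$ which admit an $s$-minimizer on $I$ with $|x|\le N$ and $-M\le\dot x\le q$ a.e. It is closed, by Lemma 2.4 and the Arzelà–Ascoli theorem, and it is empty when $q<-M$. By a finite induction it is enough to prove the following:

*if $q'<q$, $q\in[-M,M]$, $\ell$ is affine on $[q',q]$, and $F(q')$ is nowhere dense, then $F(q)$ is nowhere dense.*

Suppose instead that $F(q)\setminus F(q')$ contains a nonempty open set $U$.

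**Step 1.** *Introduce Two Waves*

Choose $g_0\in U$ of class $C^1$, with Lipschitz constant $K$. By Lemma 2.1(b), for small $d>0$ the function

$$\bar g(t,x)=g_0(t,x)+(K+1)\operatorname{dist}(x-(q+1)t,\ d\mathbb Z)$$

belongs to $U$. The lines $x-(q+1)t\in\frac d2\mathbb Z$ divide the plane into open strips. In each strip $\bar g_x$ has constant sign, and $1\le|\bar g_x|\le2K+1$.

Next put

$$W_k(u)=k\operatorname{dist}(u,\delta_k\mathbb Z),\qquad w_k=q+\delta_k^2,\qquad g_k(t,x)=\bar g(t,x)+W_k(x-w_kt).$$

By Lemma 2.1(b) we can choose $\delta_k\in(0,1/k]$ so small that $g_k\to\bar g$ in $X_\omega$. For large $k$ we have $g_k\in U$, so $g_k$ has an $s$-minimizer $x_k$ as in the definition of $F(q)$.

Along a subsequence, $x_k$ converges uniformly to an $s$-minimizer $x$ for $\bar g$ which obeys the same bounds. Since $\bar g\notin F(q')$, we have $\dot x>q'$ on a set of positive measure. Since $\dot x\le q$, the graph of $x$ meets the dividing lines only finitely often. Hence there is an interval $J$ over which the graph lies in one open strip, and on whose middle third $x$ has mean slope greater than $q'$. Both properties hold for $x_k$ when $k$ is large.

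**Step 2.** *Derive an Energy Identity*

Fix a large $k$, and write $W,w,\delta$ for $W_k,w_k,\delta_k$. The function $u(t)=x_k(t)-wt$ is strictly decreasing, so it meets the corners of $W$ at finitely many times. Lemma 2.5 provides $p$ on $J$ with

$$p\in\partial\ell(\dot x_k),\qquad\dot p=c(t)+W'(u)\quad\text{a.e.},\qquad\text{where } c(t)=\bar g_x(t,x_k(t)). \tag{4.1}$$

Here $|p|\le C$, where $C$ is a Lipschitz constant for $\ell$ on $[-M-1,M+1]$. Define the Lipschitz function

$$\Phi(p)=\max_{-M\le v\le q}\{\ell(w)-\ell(v)-p\,(w-v)\}.$$

For almost every $t$, the maximum in $\Phi(p(t))$ is attained at $v=\dot x_k(t)$. The subgradient inequality and continuity then give $\Phi(p(t))\ge0$ throughout $J$. Also, for this $v$, the function $\tau\mapsto\Phi(p(\tau))+p(\tau)(w-v)$ has a minimum at $\tau=t$. Differentiating it yields

$$\frac d{dt}\Phi(p)=\dot p\,\dot u=c\,\dot u+\frac d{dt}W(u)\quad\text{a.e.} \tag{4.2}$$

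**Step 3.** *Estimate $p$*

There is a time $t_0$ in the middle third of $J$ at which $\dot x_k(t_0)\in(q',q]$ and $p(t_0)\in\partial\ell(\dot x_k(t_0))$. Since $\ell$ is affine on $[q',q]$, we have $p(t_0)\in\partial\ell(q)$. Therefore

$$\Phi(p(t_0))=\ell(w)-\ell(q)-p(t_0)(w-q)\le2C\delta^2.$$

Integrate (4.2) from $t_0$, forward if $c\ge1$ and backward if $c\le-1$. For every $t\in J$ on that side of $t_0$,

$$0\le2C\delta^2+W(u(t))-W(u(t_0))-|u(t)-u(t_0)|.$$

If $|u(t)-u(t_0)|$ were ever equal to $\delta$, periodicity would give $\delta\le2C\delta^2$, which is false for large $k$. So $u$ varies by less than $\delta$ on one of the outer thirds of $J$, and it passes at most two corners of $W$ there.

Consequently $W'(u)$ is constant, equal to $\pm k$, inside an interval of length $|J|/9$. By (4.1), $(k-2K-1)|J|/9\le2C$. This is false for large $k$. ∎

PROOF OF THEOREM 3.1(a), (b). Part (a) follows from Lemma 2.2. For (b), fix $I,N,M,s$ as in Proposition 4.1. The pairs $(\ell,g)$ which admit an $s$-minimizer on $I$ with $|x|\le N$ and $|\dot x|\le M$ form a closed set, by Lemma 2.4. This set has empty interior, by Proposition 4.1 and the density of polygonal functions. Now take the union over rational $I,N,M,s$. ∎

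REMARK. The same argument applies when $\mathcal C$ is replaced by the convex functions with $v^2\le\ell\le v^2+1$. Strictly convex and polygonal functions are dense in this class: take a convex combination with $v^2+\frac12$, and then interpolate it finely. Thus, for every non-Lipschitz $\omega$, there is a strictly convex coercive Lagrangian (1.1), with $g$ of modulus $\omega$, none of whose minimizers is Lipschitz on any subinterval. Compare [6].

## 5. - From Lipschitz arcs to all arcs

With linear growth, a steep arc can redistribute its time among the points it visits at little cost. A minimizer therefore cannot move quickly between places where the potential takes very different values. The next lemma makes this precise without differentiating $g$. The second half of its proof is an iteration of Campanato type.

**LEMMA 5.1.** *Let $\ell\in\mathcal C$, let $g$ be bounded and have modulus $\varpi$ on $J\times\mathbb R$, and let $x$ be a minimizer on $J$. Put $f(t)=g(t,x(t))$. For $t,t'\in J$ and $V\ge1$,*

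$$|f(t)-f(t')|\le2\sum_{j\ge0}\Big[e_\ell(2^{j/2}V)+\varpi\big(2^{1-j/2}V|t-t'|\big)\Big].$$

PROOF. We first show that, for any subinterval $S$ and either endpoint $\tau$ of $S$,

$$\frac1{|S|}\int_Sf\le f(\tau)+e_\ell(V)+\varpi(2V|S|). \tag{5.1}$$

By symmetry we may suppose that $\tau$ is the left endpoint and that the mean slope $m$ on $S$ is nonnegative.

If $m\le V$, compare $x$ with its chord. The chord has no greater $\ell$-cost, and it stays within distance $2V|S|$ of $(\tau,x(\tau))$. This gives (5.1).

If $m>V$, compare $x$ with the arc that has slope $V$ except during the last $\eta$ units of time, in which it climbs affinely to the endpoint. Since $\ell(v)\le|v|+1$, its $\ell$-cost is at most $(m+e_\ell(V))|S|+\eta$. The $\ell$-cost of $x$ is at least $m|S|$. Letting $\eta\to0$ gives (5.1) again.

Now let $S_j$ be the interval with endpoints $t$ and $t+2^{-j}(t'-t)$. Put $\mu_j=\min_{S_j}f$, and denote the $j$-th bracket in the statement by $\eta_j$. Split $S_j$ at a minimum point of $f$, and apply (5.1) to each part with $2^{j/2}V$ in place of $V$. This shows that the mean of $f-\mu_j$ over $S_j$ is at most $\eta_j$.

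The function $f-\mu_j$ is nonnegative on $S_j$, and it is at least $\mu_{j+1}-\mu_j$ on the half $S_{j+1}$. Hence $\mu_{j+1}-\mu_j\le2\eta_j$. Since $x$ is continuous, $\mu_j\to f(t)$, while $\mu_0\le f(t')$. So $f(t)-f(t')\le2\sum\eta_j$, and we may interchange $t$ and $t'$. ∎

It follows that a stationary wave imposes a speed limit, which persists under perturbation.

**PROPOSITION 5.2.** *Let $\omega$ be Dini, $\ell_0\in\mathcal C$, and $g_1\in X_\omega$. Suppose that on $J\times\mathbb R$*

$$g_1(t,x)=g_0(t,x)+\frac{2A}d\operatorname{dist}(x,d\mathbb Z),$$

*where $A,d>0$ and $g_0$ has Lipschitz constant $A/(2d)$. Let $V\ge1$ satisfy $\sum_{j\ge0}e_{\ell_0}(2^{j/2}V)<A/8$. Then, for all $(\ell,g)$ in some neighbourhood of $(\ell_0,g_1)$, every minimizer on $J$ obeys*

$$|x(t)-x(t')|\le100V|t-t'|+d\qquad(t,t'\in J).$$

PROOF. By (2.1) and dominated convergence, the condition on $V$ persists for $\ell$ near $\ell_0$. Let $\|g-g_1\|_\omega\le\eta$. Suppose that $x(t)$ and $x(t')$ are consecutive points of $\frac d2\mathbb Z$, and that $|t-t'|\le d/(200V)$. The wave takes the values $0$ and $A$ at these points, so

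$$|f(t)-f(t')|\ge A-\frac A{2d}\Big(\frac d2+\frac d{200}\Big)-2\eta\ge\frac{7A}{10}-2\eta.$$

On the other hand, Lemma 5.1 with $\varpi(r)=5Ar/(2d)+\eta\,\omega(r)$ gives

$$|f(t)-f(t')|\le\frac A4+\frac A5+2\eta\sum_{j\ge0}\omega(2^{-j/2}d).$$

The series converges because $\omega$ is Dini, so these bounds conflict for small $\eta$.

Thus $x$ needs more than $d/(200V)$ units of time to cross any cell of $\frac d2\mathbb Z$. Between arbitrary times $t$ and $t'$ it crosses at least $2|x(t)-x(t')|/d-2$ cells, and the estimate follows. ∎

PROOF OF THEOREM 3.1(c). Fix an interval $I$ and $N>0$. Let $\mathcal B$ be the set of pairs which admit a minimizer on $I$ with $|x|\le N$. By Lemma 2.3 it suffices to show that $\mathcal B$ is nowhere dense, and then to take the union over rational $I$ and $N$.

Suppose $\mathcal B$ is dense in a nonempty open set $U$. By Lemma 2.2 and Proposition 4.1 we can choose $(\ell_0,g_0)\in U$ such that:

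(i) $\ell_0$ is polygonal and equals $|v|$ for $|v|\ge V$, for some $V\ge1$;

(ii) $g_0$ has a Lipschitz constant $K>0$;

(iii) with $M=100V$, the pair has no $(M+1)$-minimizer on $I$ with $|x|\le N$ and $|\dot x|\le M$.

The pairs $(\ell_0,\ g_0+4K\operatorname{dist}(x,k^{-1}\mathbb Z))$ converge to $(\ell_0,g_0)$, so they lie in $U$ for large $k$. Proposition 5.2 applies to each of them with $d=1/k$ and $A=2K/k$. The same $V$ serves for every $k$, because $e_{\ell_0}$ vanishes on $[V,\infty)$.

Since $\mathcal B$ is dense in $U$, we obtain pairs $(\ell_k,g_k)\to(\ell_0,g_0)$ with minimizers $x_k$ on $I$ such that

$$|x_k|\le N,\qquad|x_k(t)-x_k(t')|\le M|t-t'|+1/k.$$

A subsequence converges uniformly to an arc $x$ with $|x|\le N$ and $|\dot x|\le M$. By Lemma 2.4, $x$ is an $(M+1)$-minimizer for $(\ell_0,g_0)$. This contradicts (iii). ∎

## 6. - The arclength integrand

From now on $\ell(v)=\langle v\rangle$, so that $\ell''(v)=\langle v\rangle^{-3}$. Its excess function is

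$$E_m(v)=\ell(v)-\ell(m)-\ell'(m)(v-m)=\langle v\rangle-\frac{1+mv}{\langle m\rangle}.$$

### 6.1 *Existence in the small*

PROOF OF THEOREM 3.2(a). Let $0\le\varepsilon\le1$, and let $x$ solve $(P)$ for the pair $(\ell+\varepsilon v^2,g)$. The constants below depend only on $M$ and $\|g\|_\omega$.

Suppose $x$ has mean slope $m$ on $J$, with $|m|\le M+1$. Comparison with the chord gives $\int_J|\dot x|\le C|J|$, so $x$ lies within $C|J|$ of the chord. The same comparison now gives $\int_JE_m(\dot x)\le C|J|\,\omega(|J|)$. Let $m'$ be the mean slope on either half of $J$. By Jensen's inequality,

$$c\min\{|m'-m|^2,1\}\le E_m(m')\le C\omega(|J|).$$

Hence $|m'-m|\le C\sqrt{\omega(|J|)}$ when $J$ is short.

By (1.2) we may take $\delta$ so small that $C\sum_{j\ge0}\sqrt{\omega(2^{-j}\delta)}\le1$. By induction, the mean slopes on all dyadic subintervals of $[a,b]$ are at most $M+1$ in absolute value. Therefore $\|\dot x\|_\infty\le M+1$.

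For $\varepsilon>0$, solutions exist by Tonelli's theorem for continuous, convex, coercive Lagrangians [1, 2.20.i]. As $\varepsilon\to0$, a subsequence converges uniformly. By Lemma 2.4 the limit is an $s$-minimizer for $(\ell,g)$ for every $s>M+1$. It solves $(P)$, because $\Lambda$ is continuous on $W^{1,1}$ and the admissible Lipschitz arcs are dense among the admissible arcs. ∎

### 6.2 *Raising the mean slope*

There are now no corners to exploit, so we raise the slope by many small steps on successive scales. Each step uses a potential which acts near two instants and favours certain increments of the arc between them.

Set $Q=10^4$, $B=2500$ and $\kappa=10^{-5}$. Fix a Lipschitz function $\chi\ge0$, supported in $[1,1+\kappa]$, with integral $1$. Define

$$\Psi(\tau,z)=6\chi(|\tau|)\operatorname{dist}(z-2\tau,\ 16\mathbb Z).$$

This function is bounded and Lipschitz, and $\int\sup_z\Psi(\tau,z)\,d\tau=96$.

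**LEMMA 6.1.** *Let $\varphi$ be convex and $C^2$, with $\varphi(0)=\varphi'(0)=0$ and $\frac12\le\varphi''\le2$ on $[-B,B]$. Let $\iota\in\{0,1\}$, and let $z$ be an arc with nonnegative mean slope on $[-Q,Q]$. Suppose that, whenever $1\le r\le Q$ and the mean slope of $z$ on $[-r,r]$ lies in $[0,16]$,*

$$\int_{-r}^r[\varphi(\dot z)+\iota\Psi(\tau,z)]\le1+\int_{-r}^r[\varphi(\dot y)+\iota\Psi(\tau,y)] \tag{6.1}$$

*for all arcs $y$ with $y(\pm r)=z(\pm r)$ and $|\dot y|\le B$. Then the mean slope $\xi$ of $z$ on $[-1,1]$ satisfies $\xi\ge1$ if $\iota=1$, and $\xi\ge-2$ if $\iota=0$.*

PROOF. We may assume $\xi<1$. Put $D_m(\zeta)=\varphi(\zeta)-\varphi(m)-\varphi'(m)(\zeta-m)$. Inequality (6.1) is unchanged when $D_m$ replaces $\varphi$.

Let $m$ be the mean slope on $[-Q,Q]$. If $m\ge16$, then the mean slope on some $[-r,r]$ with $r>1$ equals $16$. Comparison with the chord there, and Jensen's inequality on $[-1,1]$, give $2D_{16}(\xi)\le97$. This is impossible, since $D_{16}(\xi)\ge225/4$. Hence $0\le m<16$, and comparison with the chord on $[-Q,Q]$ gives

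$$2D_m(\xi)\le\int_{-Q}^QD_m(\dot z)\le1+96\iota. \tag{6.2}$$

If $\iota=0$, this forces $\xi\ge-2$, because $D_m\ge1$ on $(-\infty,-2]$.

Now let $\iota=1$. With $b=2400$, the bound on $\varphi''$ and convexity give $D_m(\zeta)\ge\frac b2|\zeta-m|-\frac{b^2}4$ for all $\zeta$. By (6.2),

$$\int_{1\le|\tau|\le1+\kappa}|\dot z-2|\le\frac{194}b+\kappa(b+28)\le\frac16.$$

It follows that

$$\begin{aligned}\int\Psi(\tau,z)&\ge6\operatorname{dist}(z(1)-2,16\mathbb Z)+6\operatorname{dist}(z(-1)+2,16\mathbb Z)-1\\&\ge12\operatorname{dist}(\xi-2,8\mathbb Z)-1.\end{aligned}$$

Choose an integer $j$ such that $16j$ is within $8$ of the value of the chord at $0$. Let $y=2\tau+16j$ for $|\tau|\le1+\kappa$, and join it affinely to the endpoints $z(\pm Q)$. Then $\Psi(\tau,y)\equiv0$, and $y$ is within $36$ of the chord at $\pm(1+\kappa)$. Thus $|\dot y|\le17$. Since $D_m(\zeta)\le(\zeta-m)^2$ on $[-B,B]$,

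$$\int D_m(\dot y)\le(2+2\kappa)D_m(2)+\frac{2\cdot36^2}{Q-2}\le2D_m(2)+1.$$

Substituting in (6.1), we find $D_m(\xi)-D_m(2)+6\operatorname{dist}(\xi-2,8\mathbb Z)\le\frac32$.

Since $\varphi'(m)\ge0$ and $\xi<2$, we have $D_m(\xi)-D_m(2)\ge\varphi(\xi)-\varphi(2)\ge\varphi(\xi)-4$. Therefore

$$\varphi(\xi)+6\operatorname{dist}(\xi-2,8\mathbb Z)\le\tfrac{11}2.$$

But the first term is at least $25/4$ if $\xi\le-5$, and the second is at least $6$ if $-5\le\xi<1$. This contradiction proves $\xi\ge1$. ∎

### 6.3 *Nonexistence*

PROOF OF THEOREM 3.2(b). Fix an interval $I$, a number $N>0$, a bounded Lipschitz $g_0$, and $\varepsilon>0$. We shall construct a bounded Lipschitz $\gamma$ with $\|\gamma\|_\omega\le C\varepsilon$, such that no $g$ sufficiently near $g_0+\gamma$ admits a minimizer on $I$ with $|x|\le N$. The potentials admitting such a minimizer then form a nowhere dense set, and the theorem follows from Lemma 2.3.

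The construction depends on a large integer $n$. Below, $C$ denotes absolute constants, and $C'$ denotes constants independent of $n$ and of the index $k$.

**Step 1.** *Choose the Slopes*

Put

$$\sigma=\frac1{5B},\qquad h_k=Q^{-k},\qquad A_k=\max\{\varepsilon\,\omega(h_k^2),\ h_k^{1/3}\}.$$

The sequence $A_k$ decreases to $0$. Call $k$ *active* if $A_k=\varepsilon\omega(h_k^2)$. Since (1.2) fails and $\sum h_k^{1/6}<\infty$, the sum of $\sqrt{A_k}$ over the active indices diverges.

Start from $v_n=-4N/|I|$. As long as $A_k\langle v_k\rangle\le\sigma^2$, define

$$\lambda_k=\sqrt{A_k\langle v_k\rangle^3},\qquad v_{k+1}=\begin{cases}v_k+\lambda_k&\text{if $k$ is active,}\\ v_k-2\lambda_k&\text{otherwise.}\end{cases}$$

Then $B\lambda_k\le\langle v_k\rangle/5$, and so

$$\tfrac12\le\frac{\ell''(v_k+\lambda_k\zeta)}{\ell''(v_k)}\le2\qquad\text{for }|\zeta|\le B. \tag{6.3}$$

Consider the bounded increasing function $\theta(v)=\int_0^v\sqrt{\ell''}$. By (6.3), an active step raises $\theta(v_k)$ by at least $\sqrt{A_k}/2$, and any other step lowers it by at most $3h_k^{1/6}$. Hence the recursion stops. For large $n$ it makes at least one step, and $v_k\ge v_n-1$ throughout.

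Let $\nu$ be the index of the last step, and put $v=v_{\nu+1}$. Then $A_{\nu+1}\langle v\rangle>\sigma^2$, so $v\to+\infty$ as $n\to\infty$. The index $\nu$ is active: otherwise $0<v<v_\nu$, which would give $A_{\nu+1}\langle v\rangle\le A_\nu\langle v_\nu\rangle\le\sigma^2$. We also have

$$\sigma^2/2\le A_\nu v\le1. \tag{6.4}$$

Finally set

$$\beta=10^{-5},\qquad A=\frac1{\beta^2v},\qquad h=\frac{(\beta\sigma)^2}{32}h_\nu.$$

By (6.4), $A_\nu\le A\le CA_\nu$ and $4hA\le A_\nu h_\nu/4$.

**Step 2.** *Define the Perturbation*

For each active $k\in[n,\nu]$, put

$$\gamma_k(t,x)=A_k\Psi\Big(\frac t{h_k},\frac{x-v_kt}{\lambda_kh_k}\Big).$$

With $\psi(\tau)=\min\{1,(2-|\tau|)^+\}$, put also

$$\gamma_*(t,x)=\psi\Big(\frac th\Big)\frac{2A}h\operatorname{dist}(x,h\mathbb Z).$$

These functions are nonnegative, and their supports in time are disjoint subsets of $(-h_{n-1},h_{n-1})$.

We have $\gamma_k\le CA_k$. Since $\langle v_k\rangle/\lambda_k\le A_k^{-1/2}\le1/h_k$, the Lipschitz constant of $\gamma_k$ is at most $CA_k/h_k^2$. Lemma 2.1(a) gives $[\gamma_k]_\omega\le CA_k/\omega(h_k^2)=C\varepsilon$. Likewise $[\gamma_*]_\omega\le CA/\omega(h)\le C\varepsilon$, because $\nu$ is active and $h\ge h_\nu^2$ for large $n$.

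Choose consecutive subintervals of $I$, each of length $2h_{n-1}$, which together cover at least half of $I$. On each of them place a time translate of $\gamma_*+\sum\gamma_k$, and let $\gamma$ be the total. At any two points of the plane at most two summands are nonzero, so $[\gamma]_\omega\le C\varepsilon$. Also $\sup\gamma\le CA_n\le\varepsilon$ for large $n$.

We choose $n$ large first, and then take $g$ very close to $g_0+\gamma$. Suppose $g$ has a minimizer $x$ on $I$ with $|x|\le N$. On one of the chosen subintervals its mean slope is at least $v_n$. Translate time so that this subinterval is $[-h_{n-1},h_{n-1}]$.

**Step 3.** *Descend through the Scales*

We claim that, for $n\le k\le\nu+1$, the mean slope of $x$ on $[-h_{k-1},h_{k-1}]$ is at least $v_k$. Assume this for some $k\le\nu$. Define $z$ and $\varphi$ by

$$x(t)=v_kt+\lambda_kh_k\,z(t/h_k),\qquad\varphi(\zeta)=E_{v_k}(v_k+\lambda_k\zeta)/A_k.$$

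Take $\iota=1$ if $k$ is active, and $\iota=0$ otherwise. By (6.3), $\varphi$ is as in Lemma 6.1, and that lemma gives the claim for $k+1$ once (6.1) is verified.

To verify it, divide the minimality inequality for $x$ on $[-rh_k,rh_k]$ by $A_kh_k$. The functions $\gamma_j$ with $j<k$ vanish there. Three sources of error remain.

(i) The functions $\gamma_*$ and $\gamma_j$, $j>k$, are nonnegative along $x$. Their contribution to the cost of any competitor is at most $4hA+96\sum_{j>k}A_jh_j\le A_kh_k/2$.

(ii) The mean slope of $x$, and the slopes of the competitors in (6.1), are at most $2\langle v_k\rangle$ in absolute value in the original variables. Comparison with the chord gives $\int|\dot x|\le C'\langle v_k\rangle h_k$. So $x$ and the competitor differ by at most $C'\langle v_k\rangle h_k$. Their $g_0$-costs differ by at most
$$C'\langle v_k\rangle h_k^2\le C'h_k^2/A_k\le C'h_k^{1/3}A_kh_k,$$
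which is less than $A_kh_k/4$ for large $n$.

(iii) The remainder $g-g_0-\gamma$ contributes less than $A_kh_k/4$ if it is small enough. Only finitely many $k$ are involved.

The errors total at most $A_kh_k$. This proves (6.1) and the claim. In particular, $x$ has mean slope at least $v$ on $[-h_\nu,h_\nu]$.

**Step 4.** *Apply the Speed Limit*

Let $\xi$ be the mean slope of $x$ on $[-h,h]$. Over this interval $\gamma=(2A/h)\operatorname{dist}(x,h\mathbb Z)$, and $A/h\ge h_\nu^{-2/3}\to\infty$ as $n\to\infty$. By (2.1), the number $V=16/A$ satisfies $\sum_je_\ell(2^{j/2}V)<2/V=A/8$. For large $n$, Proposition 5.2 therefore applies with $d=h$, and it gives

$$\xi\le1600\beta^2v+\tfrac12<M:=\beta v/30.$$

Since $\xi<v$, there is an interval $J=[-r,r]$, with $h<r\le h_\nu$, on which $x$ has mean slope exactly $v$. On $J$ we have $\gamma=\gamma_*$.

We build a competitor from the chord over $J$. The chord runs between consecutive points of $h\mathbb Z$ in time $h/v$. On each such time interval contained in $J\cap[-2h,2h]$, replace it by an arc which moves at speed $\beta v$ and then climbs to the next point of $h\mathbb Z$ in an arbitrarily short time.

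In the limit of short climbs, the replacement increases the $\ell$-cost by at most $e_\ell(\beta v)\le1/(2\beta v)$ per unit time. Its $\gamma_*$-cost is at most $2\beta A=2/(\beta v)$ per unit time. The unmodified part of $J\cap[-2h,2h]$ has length at most $2h/v$. We estimate the $g_0$-costs as in Step 3 and use $\gamma_*\ge0$ along $x$. Minimality and Jensen's inequality then give

$$2hE_v(\xi)\le\int_JE_v(\dot x)\le\frac{10h}{\beta v}+\frac{2hA}v+C'vh_\nu^2+4h_\nu\sup|g-g_0-\gamma|.$$

As $n\to\infty$ we have $A\to0$, and $v^2h_\nu\le h_\nu^{1/3}\to0$ by (6.4). So the second and third terms on the right are $o(h/v)$. The last term is as small as we please. Hence $E_v(\xi)\le6/(\beta v)$.

However, $E_v$ decreases on $(-\infty,v]$, and $M\ge1$ for large $n$. Thus

$$E_v(\xi)\ge E_v(M)\ge\langle M\rangle-M-\frac1v\ge\frac1{3M}-\frac1v\ge\frac9{\beta v}.$$

This contradiction shows that no such minimizer $x$ exists, and Theorem 3.2 is proved. ∎
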